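\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,paralist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Me}{M_{\rm e}}
\newcommand{\gm}{g_{\rm max}}

\begin{document}

\title{Non-Existence of Maximizers of the Reaction Flux:\\
A Direct Energy Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Khan and Li considered the total reaction flux produced by a fixed amount of
catalyst, when the substrate solves a steady reaction-diffusion equation with
Dirichlet data. They identified the supremum of the flux and proved that there is
neither a global nor a local maximizer. We give a short proof of these results.
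It rests on one inequality, a lower bound for the flux along the segment from an
arbitrary catalyst concentration to a thin boundary layer. The proof needs no
derivative of the flux, no adjoint equation, no barrier function, no elliptic
regularity, and no strong maximum principle. It applies to bounded Lipschitz
domains in $\R^3$, to nonnegative, nonzero boundary data with a continuous $H^1$
extension, and to strictly increasing Lipschitz reaction rates that vanish at
zero. The linear and Michaelis--Menten rates are thus treated together.
\end{abstract}

\section{Introduction}
\label{s:Intro}

The output of a catalyzed reaction depends on where the catalyst is placed.
A catalyst works best where its substrate is abundant, but it also consumes that
substrate, and so lowers the output of the catalyst nearby. Buchner, Tostevin,
Hinzpeter, and Gerland \cite{BTG,BTHG} studied this competition in
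reaction-diffusion models of enzymes. Building on their work, Khan and Li
\cite{KL1} formulated and analyzed the following variational problem.

Let $\Omega\subset\R^3$ be a bounded domain and let $\Me>0$ and $\sigma>0$ be
constants. The admissible catalyst concentrations form the convex set
\[
\cE=\left\{u\in L^2(\Omega): u\ge 0 \mbox{ a.e.\ in }\Omega,\
\int_\Omega u\,dx=\Me\right\}.
\]
Each $u\in\cE$ determines a substrate concentration $\rho=\rho_u\ge0$ through
\begin{equation}
\label{BVP}
\left\{
\begin{aligned}
&-\Delta\rho+\sigma\rho+uf(\rho)=0 &&\quad\mbox{in }\Omega,\\
&\rho=g &&\quad\mbox{on }\partial\Omega,
\end{aligned}
\right.
\end{equation}
and the quantity to be maximized is the reaction flux
\begin{equation}
\label{J}
J[u]=\int_\Omega uf(\rho_u)\,dx.
\end{equation}
In \cite{KL1}, the boundary $\partial\Omega$ is of class $C^2$, the function
$g\in H^2(\Omega)$ is nonnegative with $\gm:=\max_{\partial\Omega}g>0$, and the
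rate is either linear, $f(s)=s$, or of Michaelis--Menten type, $f(s)=s/(1+s)$.
The main results there are that $\sup_\cE J=\Me f(\gm)$, that this value is
approached by localized concentrations but is not attained, and that $J$ has no
local maximizer in the $L^2(\Omega)$-norm
\cite[Theorems 3.1, 3.2, and 5.1]{KL1}.

In that paper the supremum is found with barrier functions, followed by a
comparison of the two kinetics. Local maximizers are excluded by a separate
argument. One differentiates $J$, writes the derivative by means of an adjoint
state, derives optimality conditions on $\{u>0\}$ and $\{u=0\}$, and evaluates
them at a boundary maximum point of $g$. The sequel \cite{KL2} gives two further
routes. For the linear rate, $J$ is strictly concave \cite[Theorem 3.1]{KL2}, so
a local maximizer would be global; but concavity can fail for the
Michaelis--Menten rate \cite[Theorem 3.2]{KL2}. For both rates, $J$ has no
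critical point \cite[Theorem 4.1]{KL2}. These routes start from the formulas for
the second and first variation of $J$, respectively, and hence from the adjoint
state and the $H^2$-regularity of solutions.

Here we prove the results of \cite{KL1} stated above without differentiating $J$.
We work under the assumptions (A1)--(A4) of section~\ref{s:Prelim}, which include
those of \cite{KL1}: the domain is Lipschitz, $g$ is in
$H^1(\Omega)\cap C(\overline\Omega)$, and $f$ is strictly increasing and
Lipschitz with $f(0)=0$. The argument has three parts.

First, we test the equation once to obtain a one-sided estimate. The drop in the
substrate concentration is controlled by the $H^{-1}$-norm of the catalyst that
is \emph{added}, regardless of how much is removed; cf.\ Lemma~\ref{l:drop}.

Second, we spread the mass $\Me$ over a thin layer at a boundary maximum point of
$g$. The resulting concentration $u_\ve$ is small in $H^{-1}$, and the one-sided
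estimate gives, for every $u\in\cE$,
\begin{equation}
\label{key0}
J[(1-t)u+tu_\ve]\ \ge\ (1-t)J[u]+t\left(\Me f(\gm)-r_\ve\right)
\qquad\forall t\in[0,1].
\end{equation}
Here $r_\ve\to0$ as $\ve\to0^+$, and $r_\ve$ depends on $u$ but not on $t$; cf.\
Theorem~\ref{t:segment}. Thus, although $J$ need not be concave, it nearly
satisfies the concavity inequality on these particular segments.

Third, a second test of the equation shows that $J[u]<\Me f(\gm)$. The case $t=1$
of \eqref{key0} then identifies the supremum, and the case of small $t$ shows
that $u$ is not a local maximizer; cf.\ Theorems~\ref{t:sup} and~\ref{t:local}.

Several ingredients come from earlier work. The layer of width $\ve$ and
thickness $\ve^3$ is that of \cite{KL1}, written in graph coordinates. The idea
that added catalyst is most productive at a boundary maximum point of $g$ also
underlies the proof there. The role of the $H^{-1}$-norm is known from
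\cite[Theorem 5.1]{KL2}, which characterizes maximizing sequences using this norm
and the catalyst-free state $\rho_0$; the convergence $J[u_\ve]\to\Me f(\gm)$ is
an instance of the sufficient condition given there. Testing with positive parts
is the classical method of Stampacchia \cite{Stampacchia}, and moving along a
segment toward a near-maximizer of a linear approximation is the idea of the
Frank--Wolfe method \cite{FrankWolfe}. Our contribution is the inequality
\eqref{key0}, with an error proportional to $t$, and its use in place of the
variational calculus. No result of \cite{KL1,KL2} is used in the proofs. We do
not reprove the variation formulas of \cite{KL1} or the theorem of \cite{KL2} on
critical points.

Section~\ref{s:Prelim} contains the solvability of \eqref{BVP} and the one-sided
estimate. In section~\ref{s:Global} we prove \eqref{key0} and exclude global
maximizers, and in section~\ref{s:Local} we exclude local maximizers. For
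completeness, section~\ref{s:Reg} recovers the existence theorem of \cite{KL1}
for a regularized functional.

\section{Assumptions and Preliminary Results}
\label{s:Prelim}

The following assumptions are in force in all that follows.
\begin{compactenum}
\item[(A1)] $\Omega\subset\R^3$ is a bounded, connected, open set with a
Lipschitz boundary.
\item[(A2)] $\Me$ and $\sigma$ are positive constants.
\item[(A3)] $g\in H^1(\Omega)\cap C(\overline\Omega)$ is nonnegative, and
$y_0\in\partial\Omega$ is a point with
$g(y_0)=\gm:=\max_{\partial\Omega}g>0$.
\item[(A4)] $f:[0,\infty)\to[0,\infty)$ is strictly increasing and Lipschitz with
constant $L$, and $f(0)=0$.
\end{compactenum}
Since $H^2(\Omega)\hookrightarrow C(\overline\Omega)$, these cover the setting of
\cite{KL1}, where both rates have $L=1$.

We put $m=f(\gm)>0$ and $s^+=\max\{s,0\}$, and write $L^2_+(\Omega)$ for the
nonnegative functions in $L^2(\Omega)$. For $\xi,\phi\in H^1(\Omega)$ and
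$v\in L^2(\Omega)$, let
\begin{gather*}
a(\xi,\phi)=\int_\Omega(\nabla\xi\cdot\nabla\phi+\sigma\xi\phi)\,dx,
\qquad \|\phi\|=a(\phi,\phi)^{1/2},\\
\|v\|_*=\sup\left\{\int_\Omega|v\phi|\,dx:\ \phi\in H_0^1(\Omega),\
\|\phi\|\le1\right\}.
\end{gather*}
Then $\|\cdot\|_*$ is a norm with $\|v\|_*\le\sigma^{-1/2}\|v\|_{L^2(\Omega)}$.
For $v\ge0$ it is the $H^{-1}$-norm dual to $\|\cdot\|$. By definition,
\begin{equation}
\label{dual}
\int_\Omega|v\phi|\,dx\le\|v\|_*\|\phi\|\qquad\forall\phi\in H_0^1(\Omega).
\end{equation}
We use the standard truncation rule: if $\xi\in H^1(\Omega)$ has a nonpositive
trace, then $\xi^+\in H_0^1(\Omega)$ and $\nabla\xi^+=\chi_{\{\xi>0\}}\nabla\xi$.
In particular, $a(\xi,\xi^+)=\|\xi^+\|^2$.

The first result only ensures that $J$ is well defined. It is part of
\cite[Theorem 2.1]{KL1} in the setting of that paper, and its proof is routine.

\begin{theorem}
\label{t:rho}
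For each $u\in L^2_+(\Omega)$ there is exactly one nonnegative
$\rho_u\in g+H_0^1(\Omega)$ such that
\begin{equation}
\label{weak}
a(\rho_u,\phi)+\int_\Omega uf(\rho_u)\phi\,dx=0
\qquad\forall\phi\in H_0^1(\Omega).
\end{equation}
It satisfies $0\le\rho_u\le\gm$ a.e.\ in $\Omega$.
\end{theorem}

\begin{proof}
Let $\bar f(s)=f(\min\{s^+,\gm\})$ and $F(s)=\int_0^s\bar f(r)\,dr$ for $s\in\R$.
The function $F$ is nonnegative, convex, Lipschitz, and $C^1$. Hence
$\frac12\|\rho\|^2+\int_\Omega uF(\rho)\,dx$ is convex, continuous, and coercive
on $g+H_0^1(\Omega)$. It has a minimizer $\rho$, which satisfies \eqref{weak}
with $\bar f$ in place of $f$. For $\phi=\min\{\rho,0\}$ the reaction term
vanishes. For $\phi=(\rho-\gm)^+$ it is nonnegative. In both cases
$\|\phi\|^2\le a(\rho,\phi)\le0$. Thus $0\le\rho\le\gm$, so
$\bar f(\rho)=f(\rho)$, and $\rho$ solves \eqref{weak}.

If $\tilde\rho$ is another nonnegative solution, then testing both equations with
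$\rho-\tilde\rho$ gives
\[
\|\rho-\tilde\rho\|^2
=-\int_\Omega u\,[f(\rho)-f(\tilde\rho)](\rho-\tilde\rho)\,dx\le0.
\]
The integrals are finite because $u\in L^2(\Omega)$ and
$H^1(\Omega)\hookrightarrow L^4(\Omega)$.
\end{proof}

\begin{lemma}
\label{l:drop}
If $u,v,w\in L^2_+(\Omega)$ and $w\le u+v$ a.e.\ in $\Omega$, then
\[
\|(\rho_u-\rho_w)^+\|\le m\|v\|_*.
\]
\end{lemma}

\begin{proof}
Test the equations for $\rho_u$ and $\rho_w$ with
$\eta=(\rho_u-\rho_w)^+\in H_0^1(\Omega)$ and subtract. Since
$f(\rho_w)\le f(\rho_u)\le m$ on $\{\eta>0\}$,
\[
\|\eta\|^2=\int_\Omega[wf(\rho_w)-uf(\rho_u)]\eta\,dx
\le\int_\Omega(w-u)f(\rho_u)\eta\,dx
\le m\int_\Omega v\eta\,dx.
\]
By \eqref{dual}, the last term is at most $m\|v\|_*\|\eta\|$.
\end{proof}

\section{Boundary Layers and Non-Existence of Global Maximizers}
\label{s:Global}

\begin{theorem}
\label{t:sup}
The supremum of $J$ over $\cE$ equals $\Me f(\gm)$, and $J[u]<\Me f(\gm)$ for
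every $u\in\cE$.
\end{theorem}

\begin{proof}
Let $u\in\cE$. Theorem~\ref{t:rho} gives $J[u]\le\Me m$. Suppose that equality
holds. Since $f$ is strictly increasing, $\rho_u=\gm$ a.e.\ on $\{u>0\}$. Let
$\rho_0$ be the solution of \eqref{weak} with no catalyst. As $\rho_0\le\gm$, the
function $\xi=\rho_0-\rho_u\in H_0^1(\Omega)$ is nonpositive a.e.\ on $\{u>0\}$.
Subtracting the two equations, we have
\[
a(\xi,\phi)=\int_\Omega uf(\rho_u)\phi\,dx\qquad\forall\phi\in H_0^1(\Omega).
\]
The choice $\phi=\xi$ gives $\|\xi\|^2\le0$, so $\xi=0$. The same identity then
gives $uf(\rho_u)=0$ a.e., contrary to $J[u]=\Me m>0$. Hence $J[u]<\Me m$. The
value of the supremum now follows from Theorem~\ref{t:segment} below.
\end{proof}

\begin{theorem}
\label{t:segment}
There is a family $u_\ve\in\cE$ $(0<\ve\le\ve_0)$ with the following property.
For each $u\in\cE$ there are numbers $r_\ve=r_\ve(u)\ge0$, tending to $0$ as
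$\ve\to0^+$, such that
\begin{equation}
\label{key}
J[(1-t)u+tu_\ve]\ge(1-t)J[u]+t\left(\Me f(\gm)-r_\ve\right)
\qquad\forall t\in[0,1].
\end{equation}
In particular, $J[u_\ve]\to\Me f(\gm)$ as $\ve\to0^+$.
\end{theorem}

We first define $u_\ve$. After a rigid motion, $y_0=0$ and $\Omega$ coincides
near $0$ with $\{(x',x_3):x_3>\gamma(x')\}$, where $\gamma:\R^2\to\R$ is
Lipschitz and $\gamma(0)=0$. For sufficiently small $\ve_0$ and $0<\ve\le\ve_0$,
the layer
\[
S_\ve=\{(x',x_3):|x'|<\ve,\ 0<x_3-\gamma(x')<\ve^3\}
\]
lies in $\Omega$, and its lower face lies in $\partial\Omega$. Its volume is
$|S_\ve|=\pi\ve^5$. We set
\[
u_\ve=\frac{\Me}{|S_\ve|}\chi_{S_\ve}\in\cE,
\qquad
\omega_\ve=\sup_{S_\ve}|g-\gm|.
\]
Since $S_\ve$ shrinks to $y_0$ and $g$ is continuous, $\omega_\ve\to0$ as
$\ve\to0^+$.

\begin{lemma}
\label{l:layer}
We have $\|u_\ve\|_*\le\Me\sqrt{\ve/\pi}$ for $0<\ve\le\ve_0$.
\end{lemma}

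\begin{proof}
Let $\phi\in C_c^\infty(\Omega)$. Each vertical segment of $S_\ve$ has length
$\ve^3$, and $\phi$ vanishes at its lower end. So, on that segment, $|\phi|$ is
at most the integral of $|\partial_3\phi|$ over the segment. Therefore
\[
\int_{S_\ve}|\phi|\,dx\le\ve^3\int_{S_\ve}|\partial_3\phi|\,dx
\le\ve^3|S_\ve|^{1/2}\|\phi\|.
\]
By density, this holds for all $\phi\in H_0^1(\Omega)$. Now multiply by
$\Me/|S_\ve|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:segment}]
Fix $u\in\cE$ and $t\in[0,1]$. Let $w=(1-t)u+tu_\ve$ and
$\eta=(\rho_u-\rho_w)^+$. Since $f$ is increasing and Lipschitz,
$f(\rho_w)\ge f(\rho_u)-L\eta$. Multiplying by $w$ and integrating, we obtain
\begin{equation}
\label{split}
J[w]\ge(1-t)J[u]+t\int_\Omega u_\ve f(\rho_u)\,dx-L\int_\Omega w\eta\,dx.
\end{equation}
We estimate the two integrals.

On $S_\ve$ we have
$f(\rho_u)\ge m-L|\rho_u-\gm|\ge m-L\omega_\ve-L|\rho_u-g|$.
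As $\rho_u-g\in H_0^1(\Omega)$, it follows from \eqref{dual} that
\[
\int_\Omega u_\ve f(\rho_u)\,dx
\ge\Me m-L\Me\omega_\ve-L\|u_\ve\|_*\|\rho_u-g\|.
\]
Next, $w\le u+tu_\ve$, so Lemma~\ref{l:drop} gives
$\|\eta\|\le tm\|u_\ve\|_*$. By \eqref{dual} again,
\[
\int_\Omega w\eta\,dx\le\|w\|_*\|\eta\|
\le tm\|u_\ve\|_*\left(\|u\|_*+\|u_\ve\|_*\right).
\]
Inserting these two bounds in \eqref{split}, we get \eqref{key} with
\[
r_\ve=L\Me\omega_\ve
+L\|u_\ve\|_*\left(\|\rho_u-g\|+m\|u\|_*+m\|u_\ve\|_*\right).
\]
This number does not depend on $t$, and it tends to $0$ by Lemma~\ref{l:layer}.
Finally, taking $t=1$ for any one fixed $u\in\cE$ and using
Theorem~\ref{t:rho}, we have $\Me m-r_\ve\le J[u_\ve]\le\Me m$.
\end{proof}

\section{Non-Existence of Local Maximizers}
\label{s:Local}

\begin{definition}
A concentration $u\in\cE$ is a local maximizer of $J$ if, for some $\delta>0$,
no $w\in\cE$ with $\|w-u\|_{L^2(\Omega)}<\delta$ satisfies $J[w]>J[u]$.
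\end{definition}

\begin{theorem}
\label{t:local}
No $u\in\cE$ is a local maximizer of $J$. More precisely, for every $u\in\cE$ and
every sufficiently small $\ve>0$ (depending on $u$),
\[
J[(1-t)u+tu_\ve]>J[u]\qquad\forall t\in(0,1].
\]
\end{theorem}

\begin{proof}
The gap $d=\Me f(\gm)-J[u]$ is positive by Theorem~\ref{t:sup}. Fix any $\ve$ so
small that $r_\ve(u)<d$, and let $w_t=(1-t)u+tu_\ve\in\cE$. By \eqref{key},
\[
J[w_t]-J[u]\ge t\,(d-r_\ve(u))>0\qquad\forall t\in(0,1],
\]
while $\|w_t-u\|_{L^2(\Omega)}=t\|u_\ve-u\|_{L^2(\Omega)}\to0$ as $t\to0^+$.
\end{proof}

\begin{remark}
The growth of $\|u_\ve\|_{L^2(\Omega)}$ as $\ve\to0^+$ is harmless, because $\ve$
is fixed before $t$ is sent to $0$. The direction $u_\ve-u$ is in general
admissible only for $t\ge0$. For this reason the argument does not exclude
critical points in the two-sided sense of \cite{KL1}; for those, see
\cite[Theorem 4.1]{KL2}.
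\end{remark}

\section{Maximizers of the Regularized Functional}
\label{s:Reg}

For constants $\beta>0$ and $\kappa>0$, Khan and Li \cite{KL1} introduced
\[
\hat J[u]=J[u]-\frac1\beta\int_\Omega u\log u\,dx
-\frac\kappa2\int_\Omega|\nabla u|^2\,dx,
\qquad u\in\hat\cE:=\cE\cap H^1(\Omega),
\]
where $0\log0=0$. Their existence theorem is not needed above. We include it,
with the same use of the direct method as in \cite[section 6]{KL1}, because the
required continuity of $J$ follows at once from Lemma~\ref{l:drop}.

\begin{theorem}
The supremum of $\hat J$ over $\hat\cE$ is attained.
\end{theorem}

\begin{proof}
Let $u,w\in\cE$. Apply Lemma~\ref{l:drop} with $v=|u-w|$, and then again with $u$
and $w$ exchanged. This gives $\|\rho_u-\rho_w\|\le2m\|u-w\|_*$, and hence
$\|\rho_u-\rho_w\|_{L^2(\Omega)}\le2m\sigma^{-1}\|u-w\|_{L^2(\Omega)}$. Since
\[
|J[w]-J[u]|\le m\|w-u\|_{L^1(\Omega)}
+L\|u\|_{L^2(\Omega)}\|\rho_w-\rho_u\|_{L^2(\Omega)},
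\]
the functional $J$ is continuous on $\cE$ in the $L^2(\Omega)$-norm.

The set $\hat\cE$ contains a constant function. Because
$-1/e\le s\log s\le s^2$ for $s\ge0$, the functional $\hat J$ is finite on
$\hat\cE$, and
\[
\hat J[u]\le\Me m+\frac{|\Omega|}{\beta e}
-\frac\kappa2\int_\Omega|\nabla u|^2\,dx.
\]
A maximizing sequence $\{u_n\}$ therefore has gradients bounded in $L^2(\Omega)$.
Its mean is fixed, so it is bounded in $H^1(\Omega)$ by the Poincar\'e
inequality. By Rellich's theorem, a subsequence converges to some $u\in\hat\cE$
weakly in $H^1(\Omega)$, strongly in $L^2(\Omega)$, and a.e. Along this
subsequence, $J[u_n]\to J[u]$. The integrals of $u_n\log u_n$ and
$|\nabla u_n|^2$ are lower semicontinuous, by Fatou's lemma and by weak
convergence, respectively. Thus
$\hat J[u]\ge\limsup_{n\to\infty}\hat J[u_n]=\sup_{\hat\cE}\hat J$.
\end{proof}

\begin{thebibliography}{9}

\bibitem{BTG}
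A.~Buchner, F.~Tostevin, and U.~Gerland.
Clustering and optimal arrangement of enzymes in reaction-diffusion systems.
\emph{Phys. Rev. Lett.}, 110:208104, 2013. arXiv:1310.3180.

\bibitem{BTHG}
A.~Buchner, F.~Tostevin, F.~Hinzpeter, and U.~Gerland.
Optimization of collective enzyme activity via spatial localization.
\emph{J. Chem. Phys.}, 139:135101, 2013. arXiv:1310.3185.

\bibitem{FrankWolfe}
M.~Frank and P.~Wolfe.
An algorithm for quadratic programming.
\emph{Naval Res. Logist. Quart.}, 3:95--110, 1956.

\bibitem{KL1}
M.~Y.~F. Khan and B.~Li.
Maximizing reaction via spatial localization: A PDE-constrained variational
approach. arXiv:2610.19580, 2026.

\bibitem{KL2}
M.~Y.~F. Khan and B.~Li.
Maximizing reaction via spatial localization: The reaction-flux landscape and
maximizing sequences. arXiv:2611.09127, 2026.

\bibitem{Stampacchia}
G.~Stampacchia.
Le probl\`eme de Dirichlet pour les \'equations elliptiques du second ordre \`a
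coefficients discontinus.
\emph{Ann. Inst. Fourier (Grenoble)}, 15(1):189--257, 1965.

\end{thebibliography}

\end{document}
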